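# HyperMinHash: collision bounds in one integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main theorems of Yu and Weber on HyperMinHash. These bound the expectation and variance of the number $C$ of accidental collisions between the sketches of two disjoint sets. The expectation bound follows from Chebyshev's integral inequality and a single elementary integral, and its leading constant drops from $5$ to $1/2$. The variance bound $\operatorname{Var}(C)\le(\mathbb EC)^2+\mathbb EC$ follows from one pointwise comparison of densities, which also gives $\operatorname{Var}(C)\le 3\,\mathbb EC$. Both proofs cover all cardinalities and sketch parameters in the original statements.

## 1 Introduction

An analyst with two large data sets often needs only a rough measure of their overlap: *"what share of this week's visitors also came last week?"* Broder's MinHash [1] answers such questions from a small summary of each set. The HyperMinHash sketch of Yu and Weber [2] shrinks the summary further by rounding its entries to floating-point numbers. Rounding can make different entries look equal, and the main theorems of [2] show that this rarely happens. Here we give simpler proofs of those theorems.

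### 1.1 MinHash

Hash every item independently and uniformly into $[0,1)$. Two sets $A$ and $B$ then have the same smallest hash with probability $t=|A\cap B|/|A\cup B|$, their Jaccard index. One-permutation hashing [3] obtains many such trials at once by cutting $[0,1)$ into $k$ equal buckets and recording a minimum in each.

### 1.2 Count-distinct sketches

HyperLogLog [4] keeps only the binary exponent of each minimum, which is enough to estimate cardinality. HyperMinHash also keeps $r$ bits of mantissa. In both sketches the buckets are dependent, since they share a fixed supply of items. The analysis in [4] handles this by Poissonization. Gerin [5] recently obtained non-asymptotic tail bounds for HyperLogLog by elementary means, and the joint survival function used in our Lemma 4 also appears in the proof of his Lemma 9.

### 1.3 Collision probabilities

The closest work to ours is the original analysis [2], and we know of no other proof of its theorems. For the expectation, it writes the collision probability as the mass of a chain of squares along the diagonal of $[0,1]^2$. It covers these squares by four regions, estimates a double integral over each, and then passes from one bucket to many.

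For the variance, it conditions on all bucket occupancies and expands into covariances. The last step replaces $\mathbb E\big[\mathbb E[C\mid\text{occupancies}]^2\big]$ by $(\mathbb EC)^2$. Jensen's inequality runs in the wrong direction for this, so our proof also closes a gap.

Related sketches have their own collision formulas. Ertl derives approximate ones for HyperLogLog [6] and SetSketch [7], and applies the SetSketch estimator to HyperMinHash. Wang et al. [8] analyze MaxLogHash, which has a flag bit in place of the mantissa. These formulas do not give the finite-precision inequalities of [2].

### 1.4 A shorter analysis

We start, as [2] does, by summing over the possible stored values. Our observation is that the two minima both have nonincreasing densities, so Chebyshev's classical integral inequality [9] bounds the whole sum by one integral in one variable. No covering is needed, and the number of buckets plays no role in the calculation. We prove everything we use, including Chebyshev's inequality.

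## 2 Methods

Call the set of numbers that round to a given stored value a *cell*, and let $w(x)$ be the width of the cell containing $x$. Two independent variables with densities $f$ and $g$ should share a cell with probability about $\int wfg$. When $f$ and $g$ are both nonincreasing, this approximation is an upper bound, however wide the cells are. For floating-point numbers, $w$ is bounded by a linear function, so the integral is easy.

### 2.1 Encoding details

The sketch has nonnegative integer parameters $p,q,r$ and uses $k=2^p$ buckets. The position of the smallest hash within a bucket is rescaled to $(0,1)$ and rounded as follows.

- For each exponent $1\le e<2^q$, the interval $(2^{-e},2^{1-e})$ is cut into $2^r$ equal pieces.
- The remaining interval $(0,2^{1-2^q})$ is cut into at least $2^r$ equal pieces.

The bucket stores the name of the piece. Endpoints have probability zero and are ignored. We say "at least" to cover both conventions in [2]: its pseudocode and Lemma 4 use $2^r$ pieces in the last interval, while its Figure 1 and Definition 1 use $2^{r+1}$.

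Shrink these pieces by the factor $k$ to obtain the *cells*, which partition $(0,1/k)$. A cell of the first kind has width at most $2^{-r}$ times its left endpoint. A cell of the second kind has width at most $\delta=2^{1-p-2^q-r}$. Hence every cell $I$ satisfies

$$
|I|\le 2^{-r}x+\delta\qquad\text{for all }x\in I. \tag{1}
$$

This is the familiar floating-point bound of a relative error plus an underflow error, and it is all we need to know about the widths.

### 2.2 Proofs

As in [2], both sets use the same hash function $h$, whose values are independent and uniform on $[0,1)$.

**Definition 1.** For $0\le i<k$, the *$i$th offset* of a nonempty set $A$ is

$$
\min_{a\in A}\big((h(a)-i/k)\bmod 1\big).
$$

Bucket $i$ is nonempty exactly when this offset is below $1/k$. In that case the sketch records the cell containing the offset.

**Definition 2.** Let $A$ and $B$ be disjoint, with $|A|=n>m=|B|$. Let $Z_i$ indicate that both sketches record the same cell in bucket $i$, and let $C=\sum_{i=0}^{k-1}Z_i$.

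Empty buckets do not count as matches, in agreement with the estimator and the collision formula of [2]. If $m=0$ then $C=0$, so we assume $m\ge1$.

**Theorem 1.**

$$
\mathbb EC\le 2^p\left(\frac{1}{2\cdot 2^r}+\frac{n}{2^{p+2^q+r}}\right).
$$

**Theorem 2.**

$$
\operatorname{Var}(C)\le(\mathbb EC)^2+\mathbb EC
\qquad\text{and}\qquad
\operatorname{Var}(C)\le3\,\mathbb EC.
$$

Theorem 1 of [2] is our Theorem 1 with $5$ in place of $1/2$. Theorem 2 of [2] is the first inequality of our Theorem 2.

Write $X_i$ and $Y_i$ for the offsets of $A$ and $B$. The families $(X_i)$ and $(Y_i)$ are independent because the sets are disjoint. A shift modulo $1$ preserves uniformity, so $\mathbb P(X_i>x)=(1-x)^n$. Thus $X_i$ has the nonincreasing density $f_n(x)=n(1-x)^{n-1}$ on $(0,1)$, and $Y_i$ has density $f_m$.

**Lemma 3 (Chebyshev).** *If $f$ and $g$ are bounded and nonincreasing on a bounded interval $I$, then $\int_If\int_Ig\le|I|\int_Ifg$.*

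*Proof.* Integrate $(f(x)-f(y))(g(x)-g(y))\ge0$ over $I\times I$. ∎

*Proof of Theorem 1.* Sum over the cells, apply Lemma 3 and (1), and extend the range of integration to $(0,1)$:

$$
\begin{aligned}
\mathbb EZ_i=\sum_I\int_If_n\int_If_m
&\le\sum_I|I|\int_If_nf_m\\
&\le nm\int_0^1(2^{-r}x+\delta)(1-x)^{n+m-2}\,dx\\
&=\frac{m}{n+m-1}\left(\frac{n}{n+m}\,2^{-r}+n\delta\right).
\end{aligned}\tag{2}
$$

Since $m<n$, the factor in front is at most $1/2$. Hence $\mathbb EZ_i\le(2^{-r}+n\delta)/2$, and summing over the $2^p$ buckets gives the theorem. ∎

For the variance, we need to know that two buckets are close to independent.

**Lemma 4.** *If $k\ge2$ and $i\ne j$, then for all cells $I$ and $J$,*

$$
\mathbb P(X_i\in I,\ X_j\in J)\le\frac{k}{k-1}\,\mathbb P(X_i\in I)\,\mathbb P(X_j\in J).
$$

*The same holds for $Y_i$ and $Y_j$.*

*Proof.* We treat a set of any size $n\ge1$. For $n=1$ the left side is zero, so let $n\ge2$.

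For $0<x,y<1/k$, the event $\{X_i>x,\ X_j>y\}$ says that all $n$ hashes avoid two disjoint intervals of lengths $x$ and $y$. Its probability is $u^n$, where $u=1-x-y>0$. The joint density on $(0,1/k)^2$ is therefore $n(n-1)u^{n-2}$.

By symmetry, take $y\le x$. The difference

$$
n\big(u+(n-1)xy\big)-(n-1)(1-x)
$$

is affine in $y$. It equals $1-x$ at $y=0$ and $(1-nx)^2+x(n-1-nx)$ at $y=x$. Both values are nonnegative, since $x\le1/2$ and $n\ge2$, so the difference is nonnegative. Keeping two terms of a binomial expansion, we get

$$
f_n(x)f_n(y)=n^2(u+xy)^{n-1}\ge n^2u^{n-2}\big(u+(n-1)xy\big)\ge(1-x)\,n(n-1)u^{n-2}.
$$

As $1-x\ge(k-1)/k$, the joint density is at most $\frac{k}{k-1}f_n(x)f_n(y)$. Integrate over $I\times J$. ∎

*Proof of Theorem 2.* If $k=1$, then $C$ is an indicator and $\operatorname{Var}(C)\le\mathbb EC$. Let $k\ge2$. For $i\ne j$, Lemma 4 gives

$$
\mathbb E[Z_iZ_j]=\sum_{I,J}\mathbb P(X_i\in I,X_j\in J)\,\mathbb P(Y_i\in I,Y_j\in J)
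\le\Big(\frac{k}{k-1}\Big)^2\,\mathbb EZ_i\,\mathbb EZ_j.
$$

Each $\mathbb EZ_i$ equals $\mathbb EC/k$. Summing over the $k(k-1)$ ordered pairs and adding the diagonal terms gives $\mathbb E[C^2]\le\mathbb EC+\frac{k}{k-1}(\mathbb EC)^2$, that is,

$$
\operatorname{Var}(C)\le\mathbb EC+\frac{(\mathbb EC)^2}{k-1}. \tag{3}
$$

The first claim follows from $k-1\ge1$, and the second from $\mathbb EC\le k\le2(k-1)$. ∎

### 2.3 Space-complexity analysis

Inequality (2) also yields the bucket size stated in [2], even for overlapping sets. Its derivation is valid for all $n,m\ge1$. Since $nm/(n+m-1)\le\min(n,m)\le(n+m)/2$, its right side is at most $\big(2^{-r}+(n+m)\delta\big)/2$.

Now let $A$ and $B$ be any nonempty sets, with $N=|A\cup B|$ and Jaccard index $t>0$. Rounding creates a false match when $X_i\ne Y_i$ lie in the same cell. If $X_i<Y_i$, then $X_i$ is attained in $A\setminus B$, so the disjoint sets $A\setminus B$ and $B$ collide in bucket $i$. The case $Y_i<X_i$ is symmetric. A false match therefore has probability at most $2^{-r}+N\delta$, which is at most $3\cdot2^{-r}$ when $N\le2^{2^q}$.

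With $r\ge\log_2(3/(\epsilon t))$, rounding thus changes the fraction of matching buckets by at most $\epsilon t$ in expectation. So $O(\log\log N+\log(1/(\epsilon t)))$ bits per bucket suffice. The number of buckets is then set by the sampling error of uncompressed MinHash.

## 3 Results

The table evaluates the bounds at the parameters $p=15$, $q=6$, $r=10$ suggested in [2], for disjoint sets with $m<n\le2^{64}$. The entries are rounded up.

| Upper bound on | Theorems 1 and 2 of [2] | Theorem 1 and (3) above |
|---|---|---|
| $\mathbb EC$ | $160.01$ | $16.01$ |
| Standard deviation of $C$ | $160.51$ | $4.01$ |

For large sets of equal size, well below the underflow limit, (2) bounds $\mathbb EC$ by about $0.25\cdot2^{p-r}$. The value observed numerically in [2] is about $0.17\cdot2^{p-r}$.

## 4 Conclusion

The expected number of HyperMinHash collisions is controlled by two facts: the density of a minimum is nonincreasing, and floating-point cells widen at most linearly. Chebyshev's inequality combines them into a single integral. The variance needs only the joint density of two offsets, and the standard deviation is at most of order $\sqrt{\mathbb EC}$. Both proofs apply unchanged to any rounding scheme whose cells are intervals satisfying (1). Like the original analysis, they assume a fully random hash function.

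## References

[1] A. Z. Broder, "On the resemblance and containment of documents," in *Compression and Complexity of Sequences*, 1997, pp. 21–29.

[2] Y. W. Yu and G. M. Weber, "HyperMinHash: MinHash in LogLog space," arXiv:1710.08436, 2017. Numbering and comments refer to the revision of July 2019.

[3] P. Li, A. Owen, and C.-H. Zhang, "One permutation hashing," in *Advances in Neural Information Processing Systems*, 2012, pp. 3113–3121.

[4] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier, "HyperLogLog: the analysis of a near-optimal cardinality estimation algorithm," in *Analysis of Algorithms (AofA)*, 2007, pp. 137–156.

[5] L. Gerin, "HyperLogLog for probabilists," arXiv:2607.22063, 2026.

[6] O. Ertl, "New cardinality estimation algorithms for HyperLogLog sketches," arXiv:1702.01284, 2017.

[7] O. Ertl, "SetSketch: Filling the gap between MinHash and HyperLogLog," *Proceedings of the VLDB Endowment*, vol. 14, 2021. arXiv:2101.00314.

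[8] P. Wang, Y. Qi, Y. Zhang, Q. Zhai, C. Wang, J. C. S. Lui, and X. Guan, "A memory-efficient sketch method for estimating high similarities in streaming sets," in *Proceedings of KDD*, 2019. arXiv:1905.08977.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
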